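\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\AC}{\mathrm{AC}^0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\F}{\mathcal{F}}

\title{A Noise Bottleneck for Rollouts in NIM:\\ How Much History Shallow Policies Need}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can simulated games still guide a shallow network when some of their moves are made at random? Riis showed that the outcomes of exact rollouts let constant-depth circuits play NIM optimally. We determine, up to polylogarithmic factors, how much noise this approach can tolerate.
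Consider a uniformly random winning position with $N$ heaps of fixed bit-width $B\ge2$. An agent runs a fixed list of rollouts from this position or its one-heap modifications, and a readout circuit chooses a move. Rollout policies see the last $k$ boards and the move number. Each simulated move is replaced, with probability $\varepsilon\le1/10$, by a uniformly random legal move.
We prove that polynomial-size, constant-depth agents can find a winning move with probability $1-o(1)$ if and only if $\varepsilon^kN\le(\log N)^{O(1)}$. When $\varepsilon^kN=(\log N)^{\omega(1)}$, they do only negligibly better than guessing the nim-sum, whatever policies they use. At constant noise, $\log_{1/\varepsilon}N-O(\log\log N)$ frames are therefore necessary and sufficient. The lower bound rests on a switching lemma for complete noisy rollouts.
\end{abstract}

\section{Introduction}

Simulation is a standard way of making a weak game-playing policy stronger. The policy plays against itself to the end of the game, and the results inform the real decision. These \emph{rollouts} often contain random moves, added for exploration or used to model an imperfect policy.

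NIM shows how large the gain from simulation can be. A winning move is determined by the nim-sum, whose bits are parities across all heaps. Polynomial-size circuits of constant depth, which form the class $\AC$, cannot compute these parities. \citet{riis} showed that a model of shallow quantised networks inherits this barrier, and gave three ways around it. One supplies the preceding board. Another uses $B$ simple rollout policies, whose win/loss outcomes determine all $B$ bits of the nim-sum. The third uses recurrence.

That analysis leaves two gaps, both noted by Riis. Its limitation on rollouts applies to one policy from a particular family. Its treatment of noise assumes independent flips of the terminal bit, which does not describe the effect of a wrong move. A wrong move changes the board, and a well-designed policy might notice the change and compensate for it. Could better policies make the rollout bypass tolerate errors?

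We answer this question for arbitrary constant-depth policies. Suppose that each simulated move is random with probability $\varepsilon$, and that a policy sees the last $k$ boards, or \emph{frames}. The deciding quantity is
\[
\varepsilon^kN,
\]
which is roughly the expected number of runs of $k$ consecutive errors in a game. The first error of such a run is hidden: when the policy next acts, every frame it sees was produced after that error. We show that polylogarithmically many hidden errors can be tolerated. With more, rollouts give a shallow agent essentially no help.

The result connects the first two of Riis's bypasses. Without noise, rollouts are an alternative to history. With noise, they need history, and we determine how much.

\subsection{Contributions}

All results concern uniformly random winning positions with fixed $B\ge2$ and the interface of Definition~\ref{def:agent}.

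\begin{itemize}[leftmargin=*]
\item \textbf{A lower bound for arbitrary shallow policies.}
Let $\varepsilon\le1/2$ and $\varepsilon^kN\ge(\log S)^C$, where $S\ge N$ and $C=O(Bd)$. Then $S$ rollouts, with policies and readout of depth $d$ and size $S$, find a winning move with probability at most $1/(2^B-1)+1/S$ for large $N$ (Theorem~\ref{thm:lower}). The first term is attainable with no rollouts.

\item \textbf{A switching lemma for noisy rollouts.}
A rollout is a sequential computation with $\Theta(N)$ steps, so bounds for constant-depth circuits do not apply to it directly. In the same regime, we show that a random restriction makes its outcome close to a random DNF of width $O(\log S)$ (Proposition~\ref{prop:switch}).

\item \textbf{Matching fault-tolerant policies.}
If $\varepsilon\le1/10$ and $\varepsilon^kN$ is polylogarithmic, then $B$ policies in $\AC$ give success probability $1-o(1)$ (Theorem~\ref{thm:upper}). These policies use the move number. For $k=1$ we remove this input, so the threshold also holds for the policies as Riis defines them (Proposition~\ref{prop:clockfree}).

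\item \textbf{A hierarchy in the number of frames.}
For each fixed $k$ and $\varepsilon=N^{-1/(k+1)}$, polynomial size suffices with $k+1$ frames. With $k$ frames, every fixed depth requires size $\exp(N^{\Omega(1)})$ (Corollary~\ref{cor:threshold}).
\end{itemize}

\subsection{Scope and limitations}

\begin{itemize}[leftmargin=*]
\item \textbf{Planning interface.}
Rollouts start at the given position or a one-heap modification, and return one bit each to a constant-depth readout. We do not bound general tree search. Section~\ref{sec:discussion} explains why restrictions of this kind are needed.

\item \textbf{Noise model.}
Errors occur independently and choose uniformly among legal moves. The systematic mistakes of a trained network need not behave in this way.

\item \textbf{Asymptotic statements.}
The theorems concern which circuits exist. They make no claim about training or small boards, and their exponents are not optimised.
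\end{itemize}

\subsection{Paper organisation}
Section~\ref{sec:framework} states the classical results we use, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:nim} defines noisy rollouts. Section~\ref{sec:main} gives the results with proof outlines, and Section~\ref{sec:discussion} examines the hypotheses. Complete proofs are in the appendices.

\section{Theoretical framework}
\label{sec:framework}

Circuits have unbounded fan-in AND and OR gates and free negations. Size counts gates, and logarithms have base two unless indicated. The fixed-scale quantised networks of \citet[Theorem~2.4 and Appendix~C]{riis} and $\AC$ circuits simulate one another. Our statements about polynomial size and constant depth therefore hold for those networks too.

A \emph{$p$-random restriction} leaves each input bit free with probability $p$ and otherwise fixes it uniformly, independently across bits.

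\begin{theorem}[\citealp{hastad,rossman}; see also \citealp{hms}]
\label{thm:classical}
For each $e\ge2$ there is a constant $c_e$ with the following property. Let $f:\bits^n\to\bits$ have a circuit of depth at most $e$ and size at most $S'$, where $S'\ge2$.
\begin{enumerate}[label=(\roman*)]
\item After a $p$-random restriction, the decision-tree depth of $f$ is at least $t$ with probability at most $\bigl(c_ep(\log S')^{e-1}\bigr)^t$, for every integer $t\ge1$.
\item For uniform $x$, we have $\bigl|\E[f(x)(-1)^{x_1+\dots+x_n}]\bigr|\le c_e\,2^{-n/(c_e(\log S')^{e-1})}$.
\end{enumerate}
\end{theorem}

Write $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$ and $\hat f(A)=\E[f\chi_A]$. Hypercontractivity \citep[Chapter~9]{odonnell} gives, for real-valued $f$, every $h\ge2$ and every level $j$,
\begin{equation}
\label{eq:hyper}
\sum_{|A|=j}\hat f(A)^2\le(h-1)^j\,\|f\|_{h/(h-1)}^2 .
\end{equation}
We also use the standard fact that the parity of $(\log N)^{O(1)}$ bits has circuits of constant depth and size polynomial in $N$.

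\section{Related Work}
\label{sec:related}

\paragraph{Shallow networks and impartial games.}
\citet{zhou} documented the difficulty of learning NIM by self-play. The closest work to ours is \citet{riis}, which introduces the rollout interface, the input distribution and the exact $B$-policy construction. Its Theorem~5.12(i) bounds the success of one noiseless structured policy by $2/(2^B-1)$ plus a negligible term. Its Remark~5.11 treats outcome flips, and its noisy teacher (Section~6.2) has the move noise studied here. We reuse three of its ideas: reading a local difference from consecutive frames, selecting a move from a known nim-sum, and expanding the success probability in parity characters. We know of no earlier lower bound for arbitrary $\AC$ rollout policies under move noise.

\paragraph{Noise and restricted computation.}
\citet{gks} study decision trees that query arbitrary functions of noisy copies of the input. Their lower bounds count queries. \citet{hlv} use noise to make product tests easier to fool, and \citet{slote} studies parity against $\AC$ with shallow quantum preprocessing. A particular difficulty here is that the policy first sees the uncorrupted input. Noise arrives only while the policy is reading and rewriting the board.

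\paragraph{Proof techniques.}
Besides Theorem~\ref{thm:classical}, we use an encoding argument in the style of \citet{razborov}. Bounding Fourier weight through~\eqref{eq:hyper} is the usual proof of the level inequalities \citep{odonnell}. Querying large Fourier coefficients until none remains is a familiar regularity method.

\section{NIM and noisy rollouts}
\label{sec:nim}

Fix $B\ge2$ and put $q=2^B$. A board is a vector $P\in\{0,\dots,q-1\}^N$. The move $(i,v)$ sets heap $i$ to $v$, and is legal if $v<P_i$. The player who moves last wins. The nim-sum is $\sigma(P)=P_1\oplus\dots\oplus P_N$, with bits $\sigma_0,\dots,\sigma_{B-1}$. A board is winning exactly when $\sigma(P)\ne0$, and a legal move wins exactly when $P_i\oplus v=\sigma(P)$ \citep{bouton}. Given $P$ and $\sigma(P)\ne0$, an $\AC$ circuit can select a winning move \citep[Appendix~C]{riis}.

\begin{definition}[Heads and noisy rollouts]
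A \emph{$k$-frame head} is a sequence of circuits $\pi_0,\dots,\pi_{qN}$. The circuit $\pi_t$ maps boards $(X_{t-k+1},\dots,X_t)$ to a move that is legal at $X_t$, whenever $X_t$ is nonempty. We put $X_s=X_0$ for $s<0$. The head is \emph{clock-free} if all its circuits are equal.

In an \emph{$\varepsilon$-noisy rollout}, step $t$ takes $X_t$ to $X_{t+1}$. Each step is independently an \emph{error} with probability $\varepsilon$, in which case a uniformly random legal move is played. Otherwise the move of $\pi_t$ is played. The \emph{outcome} is $1$ if the total number of moves is odd, and $0$ otherwise.
\end{definition}

\begin{definition}[Rollout agents]
\label{def:agent}
A \emph{$(k,d,S)$-agent}, where $S\ge N$, has a fixed list of at most $S$ queries. A query specifies a $k$-frame head and a start board. The start is either the \emph{root} $P$, or $P$ with a specified heap set to a specified value. Each query is run with independent noise. A \emph{readout} circuit maps $P$ and the outcomes to a move. Every circuit has depth at most $d$ and size at most $S$.

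The agent's \emph{success} is the probability of a legal winning move when $P$ is uniform subject to $\sigma(P)\ne0$.
\end{definition}

A polynomial list can contain every one-heap modification, repeated under polynomially many heads. Bounds on success extend to randomised agents by averaging. An agent with no queries achieves success $1/(q-1)$ by guessing that the nim-sum is $1$.

\section{Main results: impossibility and possibility}
\label{sec:main}

\subsection{The noise barrier}

\begin{theorem}[Noise barrier]
\label{thm:lower}
Fix $B\ge2$ and $d\ge1$, and put $C=(2B+18)(d+5)$. Let $N$ be sufficiently large in terms of $B$ and $d$. If $\varepsilon\le1/2$, $S\ge N$ and
\[
\varepsilon^kN\ge(\log S)^C,
\]
then every $(k,d,S)$-agent has success at most $\dfrac1{2^B-1}+\dfrac1S$.
\end{theorem}

The main step replaces an entire rollout by a shallow circuit. For $u\in\bits^B$, write $\psi_u(P)=(-1)^{\langle u,\sigma(P)\rangle}$.

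\begin{proposition}[Switching lemma for noisy rollouts]
\label{prop:switch}
Assume the hypotheses of Theorem~\ref{thm:lower}, and put $h=\lceil4\log S\rceil$. For each $u\ne0$ there is a random restriction $\rho$ of the root, with free bits $x$, that satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item Completing $\rho$ by uniform $x$ gives a uniform board $P$, and $\psi_u(P)=\pm(-1)^{\sum_ix_i}$ with the sign determined by $\rho$.
\item At least $h^{2d+8}/q$ bits are free, except with probability $O(2^{-h})$.
\item Fix any query of a $(k,d,S)$-agent, and let $V(\rho,x)$ be its probability of outcome $1$. For each $\rho$ there is a random DNF $\Phi$ of width at most $4h$, drawn independently of $x$, such that
\[
\E_{\rho,x}\Bigl|V(\rho,x)-\Pr_\Phi[\Phi(x)=1]\Bigr|=O(2^{-h}).
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof outline]
We follow the rollout until its hidden errors far outnumber the free bits. An encoding argument shows that the moves made so far depend on very few of the heaps holding either a free bit or a hidden error. The other heaps of these two kinds are exchangeable. The rest of the rollout is therefore a function of many bits, among which the free bits form a small random subset. Averaging over the remaining bits turns any such function into an approximate mixture of shallow decision trees. Appendices~\ref{app:average} and~\ref{app:switch} give the proof.
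\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $P$ be uniform over all boards. For $a\ne0$, let $G_a$ indicate that the readout's move $(i,v)$ satisfies $P_i\oplus v=a$. As a function of $P$ and the outcomes, $G_a$ has depth $d+2$ and size $S^{O(1)}$.

Fix $u\ne0$ and apply Proposition~\ref{prop:switch}. Given $P$, the outcomes are independent. Replacing them by independently drawn DNFs thus changes $\E[G_a\psi_u]$ by $O(S2^{-h})$. The restriction constructed in Appendix~\ref{app:switch} has at most $h^{2d+8}$ free bits, so each DNF has $2^{O(h\log h)}$ distinct terms. Once $\rho$ and the DNFs are fixed, $G_a$ becomes a circuit in $x$ of depth $d+4$ and size at most $2^{h^2}$. If at least $h^{2d+8}/q$ bits are free, Theorem~\ref{thm:classical}(ii) bounds its correlation with parity by $2^{-\Omega(h^2)}$. Hence $|\E[G_a\psi_u]|=O(S^{-3})$.

Now $\mathbf1\{\sigma=a\}=q^{-1}\sum_u(-1)^{\langle u,a\rangle}\psi_u$ and $\sum_aG_a\le1$. Therefore
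\[
\Pr[\text{winning move}]\le\sum_{a\ne0}\E\bigl[G_a\mathbf1\{\sigma=a\}\bigr]\le\frac1q+O(S^{-3}).
\]
Dividing by $\Pr[\sigma\ne0]=(q-1)/q$ proves the theorem.
\end{proof}

\subsection{A bypass: fault-tolerant rollout policies}

\begin{theorem}[Fault-tolerant heads]
\label{thm:upper}
Fix integers $B\ge2$ and $c\ge1$. There are a constant $d$ and a polynomial $S(N)$ with the following property. Whenever $\varepsilon\le1/10$ and $\varepsilon^kN\le(\log N)^c$, some $(k,d,S(N))$-agent has success $1-o(1)$. It uses $B$ heads and runs each $\lceil\log N\rceil$ times from the root.
\end{theorem}

\begin{proof}[Proof outline]
Head $j$ reads polylogarithmically many heaps per step and records a running parity in its own moves. Its frames let it correct any run of fewer than $k$ errors. The scan is short enough that a longer run is unlikely. The head then stores $\sigma_j(P)$ by emptying either the left or the right half of the board, which no error can undo. Finally it steers the parity of the game length towards the stored bit. See Appendix~\ref{app:upper}.
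\end{proof}

\begin{proposition}[One frame needs no clock]
\label{prop:clockfree}
For $k=1$, the success in Theorem~\ref{thm:upper} is also achieved by $B$ clock-free heads, each run once from the root.
\end{proposition}

\begin{proof}[Proof outline]
The head first makes the number of stones in each small block divisible by $q$. The parity of the number of moves used is a chosen linear function of the nim-sum. A later error breaks one divisibility condition, so it is visible in a single frame and can be repaired in one move. See Appendix~\ref{app:clockfree}.
\end{proof}

\subsection{What the two bounds establish}

\begin{corollary}[Threshold and frame hierarchy]
\label{cor:threshold}
Fix $B\ge2$, and let $k=k(N)$ and $\varepsilon=\varepsilon(N)\le1/10$. A polynomial-size, constant-depth family of agents with success $1-o(1)$ exists if and only if $\varepsilon^kN\le(\log N)^{O(1)}$. In particular:
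\begin{enumerate}[label=(\roman*)]
\item For fixed $k$, the condition is $\varepsilon\le N^{-1/k}(\log N)^{O(1)}$.
\item For fixed $\varepsilon>0$, the condition is $k\ge\log_{1/\varepsilon}N-O(\log\log N)$.
\item For fixed $k$ and $\varepsilon=N^{-1/(k+1)}$, such a family exists with $k+1$ frames. With $k$ frames and any fixed depth, success $1/2$ requires size $\exp(N^{\Omega(1)})$.
\end{enumerate}
If $\varepsilon^kN=(\log N)^{\omega(1)}$, every polynomial-size, constant-depth family has success at most $1/(2^B-1)+N^{-\omega(1)}$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:upper}. For the lower bounds, apply Theorem~\ref{thm:lower} with $\log S=(\varepsilon^kN)^{1/C}$. If $\varepsilon^kN$ has no polylogarithmic bound, this $S$ exceeds any given polynomial for infinitely many $N$. Success is then at most $1/3+1/S$. The same substitution gives (iii) and the last assertion.
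\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Why the hypotheses are needed.}
When $B=1$, every play has the same length, so the outcome equals the nim-sum at any noise rate. For the same reason, arbitrary start boards would defeat the lower bound: the agent could query each bit-plane of $P$. An unrestricted readout could compute the nim-sum directly.

\paragraph{Where shallowness is used.}
The proof restricts a head only during its first $o(N)$ steps. Afterwards it may be any function of its $k$ frames and the move number. The loss occurs early in the rollout, and stronger endgame play cannot repair it.

\paragraph{Remaining questions.}
We have not determined the best exponent $C$, or the threshold when $B$ grows with $N$. For $k\ge2$, our construction uses the move number, and we do not know whether this is necessary throughout the stated range.

\section{Conclusion}
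Within this interface, the rollout bypass for NIM can be made to tolerate move errors, and the limit is set by $\varepsilon^kN$. Beyond that limit, neither more policies nor polynomially many repetitions help a shallow agent. A longer window of history does help, and at constant noise its length must be logarithmic in the number of heaps.

\appendix

\section{Averaging over most coordinates}
\label{app:average}

This lemma makes no computational assumption about $f$.

\begin{lemma}[Random marginals]
\label{lem:average}
Let $h\ge2$ and $m\ge1$ be integers, let $|W|\ge2^{10}hm^3$, and let $f:\bits^W\to[0,1]$. Let $J$ be a uniformly random subset of $W$ of a fixed size at most $m$. Put $f_J(x)=\E[f(z)\mid z_J=x]$ for uniform $z$. Except with probability $2^{-h}$ over $J$, there is a random decision tree $\Gamma$ of depth at most $2h$ such that
\[
\E_x\Bigl|f_J(x)-\Pr_\Gamma[\Gamma(x)=1]\Bigr|\le2^{-h}.
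\]
\end{lemma}

\begin{proof}
For a partial assignment $\alpha$, let $f_\alpha$ be the restricted function, $\mu_\alpha$ its mean, and $\theta_\alpha=\min(\mu_\alpha,1-\mu_\alpha)$. Call $\alpha$ \emph{settled} if $\theta_\alpha\le2^{-h}$. For unsettled $\alpha$, call a nonempty set $A$ of unassigned coordinates \emph{heavy} if
\[
|\hat f_\alpha(A)|>\theta_\alpha(4m)^{-|A|}.
\]
These notions do not depend on $J$.

\textbf{Step 1: there are few heavy sets.}
One of $f_\alpha$ and $1-f_\alpha$ has mean $\theta_\alpha$. For unsettled $\alpha$, its $h/(h-1)$-norm is at most $\theta_\alpha^{1-1/h}\le2\theta_\alpha$. By~\eqref{eq:hyper}, the number of heavy sets of size $j\ge1$ is at most $4h^j(4m)^{2j}\le(64hm^2)^j$.

\textbf{Step 2: query the heavy sets inside $J$.}
Build a tree as follows. While the current assignment is unsettled and has a heavy set contained in $J$, query all coordinates of the first such set. A branch with $s$ queries gives a sequence of disjoint heavy sets, with assignments, of total size $s$. Their sizes form one of at most $2^s$ compositions of $s$. There are therefore at most $(256hm^2)^s$ such sequences in $W$. Each lies in $J$ with probability at most $(m/|W|)^s$. So some branch makes $h$ or more queries with probability at most $\sum_{s\ge h}4^{-s}\le2^{-h}$. Assume that none does.

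\textbf{Step 3: finish at each leaf.}
At a settled leaf, output the bit nearer to $\mu_\alpha$. The mean error there is at most $2^{-h}$. At any other leaf,
\[
f_J=\mu_\alpha+\sum_Ac_A\chi_A,\qquad
\lambda:=\sum_A|c_A|\le\theta_\alpha\sum_{j\ge1}4^{-j}\le\theta_\alpha,
\]
where $c_A=\hat f_\alpha(A)$ and $A$ ranges over nonempty sets of unassigned coordinates in $J$. With probability $2|c_A|$, query $A$ and output $(1+\operatorname{sgn}(c_A)\chi_A)/2$. With probability $\mu_\alpha-\lambda$ output $1$, and with probability $1-\mu_\alpha-\lambda$ output $0$. These probabilities are nonnegative and sum to one. The acceptance probability is exactly $f_J$. Output $0$ instead of querying whenever $|A|>h$. This changes the acceptance probability by at most $\sum_{j>h}4^{-j}\le2^{-h}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:switch}}
\label{app:switch}

Constants may depend on $B$ and $d$. Call an event \emph{rare} if its probability is $O(2^{-h})$. Set
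\[
p=h^{-B(d+4)},\qquad m=h^{2d+8},\qquad w=2^{12}qhm^3,\qquad
T=k\left\lceil\frac{2qw}{p\varepsilon^k}\right\rceil .
\]
Since $\varepsilon\le1/2$ and $\varepsilon^kN\ge1$, we have $k\le h$. The choice of $C$ then gives
\begin{equation}
\label{eq:small}
\frac{w^2hT}{pN}=O\!\left(\frac{h^2w^3}{p^2\varepsilon^kN}\right)
=O\!\left(h^{18d+77+2B(d+4)-C}\right)=o(1).
\end{equation}
Choose a bit position $j$ with $u_j=1$, and put $g=2^j$. Call the heap sizes $0$ and $g$ \emph{low}. Since $B\ge2$, both can be reached by a legal move from $q-1$.

\subsection{The restriction}

Draw a uniform root $P$. Independently mark each of its bits with probability $h^{-(d+4)}$, and let $U$ be the set of heaps whose bits are all marked. Each heap lies in $U$ with probability $p$. By Chernoff bounds and~\eqref{eq:small}, outside a rare event we have $|U|\ge pN/2$, and more than $T+1$ heaps outside $U$ are nonempty. On the rare event, let $\rho$ fix the whole root. Otherwise no rollout can end within $T$ steps.

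Create $m$ \emph{root slots}, and give them distinct uniformly random \emph{locations} in $U$. Let $R$ be the set of these locations at which $P$ is low, and write $P_i=gx_i$ for $i\in R$. The restriction $\rho$ fixes everything except $x$. We regard $U$ and the slot locations as part of $\rho$. Given $\rho$, the vector $x$ is uniform, and (i) holds. The size of $R$ is binomial with mean $2m/q$, which gives (ii).

The restriction does not depend on the query. Fix one query for the rest of the proof.

\subsection{Hidden errors}

Generate the noise at each step $t<T$ from three independent objects: an error flag, a uniform \emph{proposal} $(i,v)$ among all $Nq$ pairs, and a uniform ordering of those pairs. An error plays its proposal if this is legal, and otherwise plays the first legal pair in the ordering. This yields a uniform legal move.

Split the first $T$ steps into consecutive windows of length $k$. A window is a \emph{candidate} if all its steps are errors and its first proposal lies in $U\times\{0,g\}$. Given $U$, windows are candidates independently, with probability at least $p\varepsilon^k/q$. Their expected number is at least $2w$, so outside a rare event there are at least $w$.

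The first $w$ candidates are the \emph{noise slots}. The \emph{time} of a noise slot is its first step. If the proposal at that step is $(i,gy)$, the slot has location $i$ and bit $y$. Given $U$ and the times, these locations and bits are independent and uniform. They are also independent of the root, the root slots and the remaining noise.

A slot is \emph{live} if no other slot has its location and the root value there is low (for a root slot) or $q-1$ (for a noise slot). Other slots are \emph{dead}. The bit of a live root slot at $i$ is $x_i$. Liveness does not depend on $x$ or on the bits of the noise slots.

The probability that $h$ noise slots repeat the location of a root slot or an earlier noise slot is at most $(w(w+m)/|U|)^h\le2^{-h}$. Each noise slot with an unshared location is live independently with probability $1/q$. Thus, outside a rare event,
\begin{equation}
\label{eq:counts}
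\begin{gathered}
\text{fewer than $h$ heaps of $R$ are locations of dead slots,}\\
\text{and at least $w/(2q)$ noise slots are live.}
\end{gathered}
\end{equation}

Let $\F$ consist of the following data:
\begin{itemize}[leftmargin=*]
\item the set $U$ and the root outside $U$;
\item all error flags and orderings, the slot times, and which slots are live;
\item all proposals except those at the times of live noise slots;
\item the locations of dead slots and the root values there.
\end{itemize}
Let $U'$ be $U$ with the dead locations removed. Given $\F$, the live slots have uniformly random distinct locations in $U'$. Their bits and the values of all other heaps in $U'$ are independent and uniform. Indeed, the only conditions imposed on these variables are that the live locations are distinct, lie in $U'$, and have the root values required by liveness.

\subsection{Short certificates for the opening moves}

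Let $t_1<\dots<t_n$ be the times of the live noise slots, and put $t_0=0$ and $t_{n+1}=T$. \emph{Segment $r$} consists of the steps $t_r,\dots,t_{r+1}-1$. Let $Y^r$ be the root after setting the locations of the first $r$ live noise slots to their proposed values.

We keep a \emph{record} of writes to the board. It begins with the query's one-heap modification, if there is one. Each step appends its move, with one exception: at the time of a live noise slot whose location has not yet been written, it appends a blank. In that case the heap still has size $q-1$, so the proposal is played. By induction, for $t_r<t\le t_{r+1}$, the board $X_t$ is $Y^r$ overwritten by the record so far. This also holds for $t=r=0$.

For $r\ge1$, the first $k$ steps of segment $r$ are errors. Whenever the head moves in that segment, all its frames therefore have index greater than $t_r$. They are obtained by overwriting the single board $Y^r$. The same is true in segment $0$.

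Define the \emph{mode} of segment $r\ge1$ to be blank if its slot's location has not yet been written, and to be the slot's proposal otherwise. In the latter case, overwriting $Y^{r-1}$ or $Y^r$ gives the same board. Given $\F$, the earlier record and the mode, the record at the end of segment $r$ is thus a function of $Y^r$. The same procedure can be run on any board $Y$ that agrees with $P$ outside $U$. Call it the \emph{segment map}.

For a possible record $\tau$, let $H_\tau(Y)=1$ if the segment map returns $\tau$. This can be checked for all steps in parallel, because $\tau$ specifies every earlier write. At a non-error step, evaluate the head on bits of $Y$ and constants, and compare its move with $\tau$. At an error, check that the recorded move is legal and that all pairs tried before it are illegal. So $H_\tau$ has depth at most $d+4$ and size $S^{O(1)}$.

Fix the orderings, and form these functions for all possible flags, proposals, segment endpoints, modes and records. There are $N^{O(T)}=2^{O(hT)}$ of them, and this family is independent of $P$ and the marks. Fixing the unmarked bits of $P$ is an $h^{-(d+4)}$-random restriction. By Theorem~\ref{thm:classical}(i), each function then has decision-tree depth at least $t$ with probability at most $2^{-t}$. Fixing the other bits outside $U$ cannot increase this depth.

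By a union bound, outside a rare event, every function in the family has a decision tree on the heaps of $U$ of depth $O(hT)$. Whether this holds is determined by $\F$. Assume it does, and choose such trees using only $\F$.

Let $\tau$ be the true record at the end of segment $r$. Let $K_r$ consist of the heaps written in $\tau$ and the heaps read by the tree for $H_\tau$ on input $Y^r$. Then $|K_r|\le D$ for a fixed $D=O(hT)$. A board agreeing with $Y^r$ on $K_r$ follows the same accepting path, so:
\begin{equation}
\label{eq:cert}
\parbox{0.85\linewidth}{If $Y$ agrees with $Y^r$ on $K_r$ and outside $U$, then the segment map on $Y$, with the same earlier record and mode, gives the same record and the same set $K_r$.}
\end{equation}
A live slot is \emph{exposed in segment $r$} if its location lies in $K_r$. The mode of a segment is determined by the earlier record and by the locations and bits of the previously exposed slots. This is because the location of any other live slot has not been written.

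\begin{lemma}[Few slots are exposed]
\label{lem:exposed}
Given such an $\F$, the probability that at least $h$ slots are ever exposed is at most $2^{-h}$.
\end{lemma}

\begin{proof}
Condition also on the bits of the live slots. This fixes the value that each live slot gives its location in each $Y^r$. Generate the root on $U'$ by drawing a uniform $Z\in\{0,\dots,q-1\}^{U'}$, drawing the live locations independently of $Z$, and replacing the entries at those locations.

Fix a set $E$ of $e$ live slots, and let $\iota$ list their locations. We count the pairs $(Z,\iota)$ that occur in some run whose exposed set is $E$. Choose one such run for each pair. Form $Z'$ from $Z$ by giving each location in $\iota$ the value it has in $Y^r$, where $r$ is the segment in which its slot is first exposed. Encode the pair by $Z'$ and, for each slot in $E$, by three items: this $r$, the rank of its location in $K_r$, and the replaced entry of $Z$.

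We decode one segment at a time. Suppose we know the record before segment $r$ and the locations of the slots exposed earlier. These determine the mode. Take $Z'$, give those locations their values in $Y^r$, and use $\F$ outside $U'$. The resulting board agrees with $Y^r$ on $K_r$. Indeed, each heap of $K_r\cap U'$ carries no slot, a slot exposed earlier, or a slot first exposed now. By~\eqref{eq:cert}, the segment map recovers the new record and $K_r$. The ranks then give the newly exposed locations. At the end we know $\iota$, and the replaced entries restore $Z$.

There are consequently at most $q^{|U'|}(q(w+1)D)^e$ pairs. Each has probability at most $q^{-|U'|}(4/(pN))^e$, since $|U'|-w-m\ge pN/4$. Summing over $E$, the probability of exactly $e$ exposed slots is at most
\[
\left(\frac{4q(w+m)(w+1)D}{pN}\right)^{e}\le4^{-e},
\]
by~\eqref{eq:small}. Sum over $e\ge h$.
\end{proof}

\subsection{The unexposed slots are exchangeable}

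Let $W$ be the set of locations of the live slots that are never exposed. For $i\in W$, let $z_i$ be the bit of the slot at $i$. Let $\F'$ consist of $\F$, the exposed slots with their locations and bits, the set $W$, and the root outside $W$.

\begin{lemma}[Exchangeability]
\label{lem:exchange}
Permuting the unexposed live slots within $W$ and changing their bits, with the root on $W$ changed accordingly, preserves $\F'$ and the record. Given $\F'$, the set $J=R\cap W$ is a uniformly random subset of $W$ of a fixed size at most $m$. Moreover, $\F'$ determines a function $f:\bits^W\to[0,1]$ such that the probability of outcome $1$, given the root and the noise in the first $T$ steps, is $f(z)$.
\end{lemma}

\begin{proof}
Such a change alters each $Y^r$ only on $W$, which is disjoint from every $K_r$. Induct on $r$. The earlier record and the previously exposed slots are unchanged, so the mode is unchanged. By~\eqref{eq:cert}, the new record and $K_r$ are unchanged too. This proves the first assertion.

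The runs with a given $\F'$ are therefore exactly those obtained by choosing a bijection from the unexposed live slots to $W$ and a vector $z$. They are equally likely. This proves the second assertion.

Since $t_n\le T-k$, the frames $X_{T-k+1},\dots,X_T$ are all obtained by overwriting $Y^n$ with parts of the record. At $i\in W$, the board $Y^n$ has value $gz_i$, whichever kind of slot lies there. Outside $W$ it is determined by $\F'$. The rest of the rollout depends only on these frames and on fresh noise.
\end{proof}

By~\eqref{eq:counts} and Lemma~\ref{lem:exposed}, outside a rare event we have
\[
|W|\ge\frac w{2q}-h\ge2^{10}hm^3.
\]
Apply Lemma~\ref{lem:average} conditionally on $\F'$. Outside a further rare event, $f_J$ is approximated to mean error $2^{-h}$ by a random decision tree of depth at most $2h$.

\subsection{Assembling the DNF}

Let $y$ list the bits of the live noise slots, and let $\omega$ be all other noise in the first $T$ steps. Given $\rho$, the noise is independent of $x$. Given $(\rho,\omega)$, the pair $(x,y)$ is uniform.

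Fix $(\rho,\omega)$. The \emph{cell} of $(x,y)$ is the subcube obtained by freeing the bits of the unexposed live slots and fixing all other coordinates. By Lemma~\ref{lem:exchange}, all points of a cell have the same cell, and they share $\F'$, $f$ and $J$. Points at which a rare event prevented the definition of exposure are taken to be cells by themselves. The cells thus partition the cube.

Call a cell \emph{good} if none of the rare events above occurs on it. The cell of a random point is good with probability $1-O(2^{-h})$. A good cell fixes fewer than $2h$ coordinates of $x$: fewer than $h$ for dead slots and fewer than $h$ for exposed slots.

Given $\rho$, draw $\Phi$ as follows. Draw $\omega$ and $y$. For each good cell consistent with $y$, draw a tree approximating its function $f_J$. Let $\Phi(x)=1$ if $(x,y)$ lies in a good cell whose tree accepts $x_J$. This is a DNF of width at most $4h$.

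For fixed $(\rho,\omega,x)$, the cells partition the possible vectors $y$ into subcubes. On a subcube coming from a good cell, the average of $f(z)$ is $f_J(x_J)$. Hence
\[
\Bigl|V(\rho,x)-\Pr_\Phi[\Phi(x)=1]\Bigr|
\le\E_{\omega,y}\Bigl[\mathbf1\{\text{not good}\}+\mathbf1\{\text{good}\}\,\bigl|f_J(x_J)-\Pr_\Gamma[\Gamma(x_J)=1]\bigr|\Bigr].
\]
Average over $\rho$ and $x$. Within a cell, $x_J$ is uniform, so both terms contribute $O(2^{-h})$. This proves (iii). \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Put $\ell=\lceil\log N\rceil$. We may assume $k\le\ell$, since extra frames can be ignored and $\varepsilon^\ell N\le1$. Let $L=\ell^{c+4}$ and $M=\lfloor N/L\rfloor$. Divide the heaps into consecutive \emph{blocks} $0,\dots,M-1$, each with between $L$ and $2L$ heaps.

For $t<M$, the \emph{register} $C_t$ consists of the first $\ell^2$ heaps of block $t$. For every $t\ge M$, let $C_t$ be the last $\ell^2$ heaps of the board. We also divide the board into a left and a right half. A heap is \emph{large} if it has at least two stones, and a \emph{singleton} if it has one.

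Call the root \emph{typical} if every register has at least $\ell^2/3$ large heaps and, in each half, at least a fraction $0.495$ of the heaps are large and at most $0.255$ are singletons. A uniform heap is large with probability at least $1/2$ and a singleton with probability at most $1/4$. The root is therefore typical with probability $1-o(1)$, also after conditioning on $\sigma\ne0$.

Fix $j$ and write $b=\sigma_j(P)$. We construct a head whose outcome is $b$ with probability at least $0.7-o(1)$ on every typical root. The majority of $\ell$ rollouts then equals $b$ with probability $1-o(1)$, and can be computed by a polynomial-size truth table. Doing this for each $j$ gives the nim-sum and hence a winning move. If a prescribed move is ever unavailable, the head plays the first legal move.

\paragraph{Stage 1: computing the bit.}
This stage covers the steps $t<M+k$. Let $a_t$ be bit $j$ of the nim-sum of blocks $t,\dots,M-1$ of $X_t$, with $a_t=0$ for $t\ge M$. Put $A_t=b\oplus a_t$. Then $A_0=0$, and $A_t=b$ for $t\ge M$.

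At step $t$, the head takes one or two stones from the first large heap of $C_t$, so that the number of stones in $C_t$ has parity $A_{t+1}$. This move does not affect $a_{t+1}$. It remains to show that the head can compute $A_{t+1}$.

During the first $2M$ steps there are $\Omega(N)$ legal moves. With probability $1-o(1)$, none of the following happens in those steps.
\begin{enumerate}[label=(\alph*)]
\item There are $k$ consecutive errors. This has probability at most $2M\varepsilon^k=O(\ell^c/L)$.
\item An error at some step $t$ lands in $C_t$. This has probability $O(M\ell^2/N)=O(\ell^2/L)$.
\item Some register receives $\ell$ errors. This has probability at most $(M+1)\,O(\ell^2/L)^\ell$.
\end{enumerate}
Exclude these events. By (c), a large heap is always available for the prescribed move.

The frames show the moves made at the preceding $k-1$ steps. Let $s$ be the latest of these steps whose move lay in $C_s$. If there is none, put $s=\max(t-k,-1)$. By (a) and (b), $s$ is the last step that was not an error, or $-1$ if no such step exists. The board $X_{s+1}$ is among the frames. By induction, $A_{s+1}$ is the parity of $C_s$ in that frame, or $0$ when $s=-1$. Now
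\[
A_{t+1}=A_{s+1}\oplus a_{s+1}\oplus a_{t+1}.
\]
The bit $a_{s+1}\oplus a_{t+1}$ is the XOR of two contributions. The first is bit $j$ of all heaps in blocks $s+1,\dots,t$ of $X_{s+1}$. The second is the change in bit $j$ made by each move between $X_{s+1}$ and $X_t$ that lies in a later block. Each such change is an OR of differences between consecutive frames, since only one heap moves. In total we need a parity of $O(kL)$ bits that are computable in $\AC$. The head is therefore in $\AC$.

By (a), the head moves at some step in $[M,M+k)$. By (b), the register $C_M$ then has parity $b$ at time $M+k$.

\paragraph{Stage 2: storing the bit.}
This stage applies when $t\ge M+k$ and both halves are nonempty. Call $C_0$ the \emph{flag}. For $t<2M$, the head sets $\beta$ to the parity of $C_M$. For $t\ge2M$, it sets $\beta=1$ exactly when the flag is empty. It then empties the leftmost nonempty heap of the left half if $\beta=1$, and of the right half if $\beta=0$.

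Before time $2M$, neither these moves nor errors touch $C_M$, so $\beta=b$. If $b=1$, then by (a) the head empties the flag before time $2M$. The flag stays empty, so $\beta$ remains correct.

Call the half that should not be emptied the \emph{reserve}. Follow the stage until it ends or $\beta$ becomes wrong. The head makes at most $\lceil N/2\rceil$ moves in this period. Since $\varepsilon/(1-\varepsilon)\le1/9$, with probability $1-o(1)$ there are at most $0.056N$ errors. Stage 1 changed only $o(N)$ heaps. The reserve therefore keeps at least $0.19N$ large heaps and has at most $0.185N$ singletons.

Suppose that $b=0$. The flag lies in the reserve and has at least $\ell^2/4$ nonempty heaps at time $2M$. Stop the process if the error bound is exceeded. When the flag has $r\ge1$ nonempty heaps, one step empties one of them with probability at most $6r/N$. The harmonic number $1+\frac12+\dots+\frac1r$ thus falls by at most $6/N$ per step in expectation. There are at most $N$ steps. By Markov's inequality, the flag becomes empty with probability $O(1/\log\ell)=o(1)$.

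For either value of $b$, the correct half is therefore emptied with probability $1-o(1)$. At that moment there are $n_0$ large heaps and $s_0\le n_0-1$ singletons.

\paragraph{Stage 3: steering the outcome.}
Once one half is empty, the head reads $b$ from which half it is. If the only nonempty heap is large, the head reduces it to $0$ or $1$ so that the total number of moves has parity $b$. Any remaining move is forced. In all other cases it empties a singleton if there is one, and otherwise a large heap. These rules are in $\AC$.

For $i\le n_0-1$, let $s_i$ be the number of singletons when the number of large heaps first equals $n_0-i$. Let $G$ count the non-error steps from that moment until the next error. Singletons are created only when a large heap ceases to be large. Hence, for $i<n_0-1$,
\[
s_{i+1}\le\max(s_i-G,0)+1 .
\]
The variable $G$ is independent of the past, and $\E[2^{1-G}]=4\varepsilon/(1+\varepsilon)\le1/2$. It follows that $\E[2^{s_{i+1}}]\le2+\frac12\E[2^{s_i}]$. Writing $s=s_{n_0-1}$, we obtain
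\[
\E[2^s]\le4+2^{s_0-n_0+1}\le5.
\]
If the $s+1$ steps after only one large heap remains contain no error, the outcome is $b$. By two applications of Jensen's inequality, this has probability at least $0.9^{1+\log5}>0.7$. \qed

\section{Proof of Proposition~\ref{prop:clockfree}}
\label{app:clockfree}

Use the blocks of Appendix~\ref{app:upper}, and note that $\varepsilon\le\ell^c/N$. With probability $1-o(1)$, every block of the root has at least $L/(2q)$ heaps of each size. Fix such a root.

Put $\lambda_0=\sigma_0$, and $\lambda_j=\sigma_j\oplus\sigma_0$ for $j\ge1$. These bits determine $\sigma$. It suffices to give a head with outcome $\lambda_j(P)$ with probability $1-o(1)$. Call a block \emph{balanced} if its number of stones is divisible by $q$ and bit $j$ of its nim-sum is zero. Sums modulo $q$ over polylogarithmically many heaps are in $\AC$, so the rules below are too.

\paragraph{While block $0$ is nonempty.}
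Find the first unbalanced block after block $0$. If $j\ge1$ and bit $j$ of its nim-sum is one, empty a heap of size $2^j$ there. Otherwise empty a singleton there. If all later blocks are balanced, play Riis's structured policy inside block $0$: take $2^j$ stones from a heap that has that many, or one stone if no heap does.

Without errors, each later block is balanced within $q$ moves, and the phase lasts at most $qM+2qL$ steps. It is thus free of errors with probability $1-o(1)$. Every move flips $\lambda_j$ of the board, and $\lambda_j=0$ at the end. The length of the phase therefore has parity $\lambda_j(P)$.

\paragraph{After block $0$ is empty.}
Call the first nonempty block \emph{current}. If a later block has $r\not\equiv0\pmod q$ stones, take $r\bmod q$ stones from a heap of size $q-1$ in the first such block. Otherwise take one stone from the current block.

Consider three bad events: more than $\ell^{c+1}$ errors, two consecutive errors, and an error in the current block. The game has at most $qN$ steps, so the first two have probability $o(1)$. Until a bad event occurs, every later block holds $\Omega(L)$ heaps of size $q-1$, and each block is current for $O(L)$ steps. When $i$ later blocks remain, an error lands in the current block with probability $O(1/(i+1))$. The third event therefore occurs first with probability $O(\varepsilon L\log N)=o(1)$.

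Suppose that no bad event occurs. Each error removes between $1$ and $q-1$ stones from a later block, and the next move restores divisibility by $q$. Errors and repairs thus come in pairs. Each block becomes current with an even number of stones, which are removed one at a time. The second phase has even length, so the outcome is $\lambda_j(P)$. \qed

\end{document}
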